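\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\he}{\mathsf{h}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}

\title{Learning Overlapping Convolutional Neural Networks\\ with Multiple Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

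\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the $t$ kernels of a one-hidden-layer convolutional neural network (CNN) from Gaussian inputs. Zhong, Song and Dhillon proved local strong convexity and recovery for disjoint patches and linearly independent kernels. Their bounds can be exponential in $t$ even when the condition number $\kappa$ is constant. We prove local strong convexity for every stride and any number of pairwise non-parallel kernels, and we remove the exponential factor. For ReLU, the smallest eigenvalue of the Hessian is at least of order $\kappa^{-3}$, and at least of order $\Delta^3/\log^{3/2}t$ for kernels with angular separation $\Delta$. Both rates are optimal, with and without overlap. For linearly independent kernels and all common activations, a tensor method followed by gradient descent recovers the kernels in polynomial time at every stride. Its sample size is nearly linear in the kernel size and independent of the precision. For ReLU we also obtain recovery up to signs with no rank condition.
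\end{abstract}

\section{Introduction}
A convolutional layer slides several kernels across its input, usually with a stride smaller than the kernel. Neighboring patches therefore share coordinates. Recovery guarantees have mostly treated either overlapping patches with one kernel, or several kernels with disjoint patches.

Our starting point is the theorem of Zhong, Song and Dhillon \cite{zsd17}. They consider $r$ disjoint patches and a kernel matrix $W^*\in\R^{k\times t}$ with singular values $\sigma_1\ge\dots\ge\sigma_t>0$. They show that near $W^*$ the Hessian of the squared loss has smallest eigenvalue
\begin{equation}\label{eq:old}
\Omega\Big(\frac{r\rho(\sigma_t)}{\kappa^2\lambda}\Big),\qquad \kappa=\frac{\sigma_1}{\sigma_t},\qquad \lambda=\prod_{i=1}^t\frac{\sigma_i}{\sigma_t},
\end{equation}
where $\rho$ depends on the activation. They deduce a recovery guarantee for smooth activations, and leave overlapping patches as an open problem. The bound has two further limitations. It needs $t\le k$, and $\lambda$ can be as large as $\kappa^{t-1}$, in which case the sample size and running time are exponential in $t$.

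We address all three points. Section~\ref{sec:hessian} bounds the Hessian, Section~\ref{sec:gd} analyzes gradient descent, Section~\ref{sec:init} gives the initialization, and Section~\ref{sec:global} combines them. Our contributions are as follows.
\begin{enumerate}
\item We prove that the Hessian is positive definite for every stride. For disjoint patches our bound replaces $\lambda$ in \eqref{eq:old} by its smallest possible value, $\kappa$. A second bound needs only pairwise separation of the kernels, so it allows $t>k$.
\item For ReLU we show that both bounds are attained up to constants, including their dependence on $r$ with and without overlap.
\item We recover linearly independent kernels at every stride from a number of samples that is nearly linear in $k$, polynomial in $t$, $r$ and $\kappa$, and independent of the precision. The activation may be non-smooth or non-monotone. We know of no earlier polynomial-time guarantee for several overlapping kernels with general activations.
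\end{enumerate}

\section{Related Work}
For one kernel, \cite{bg17} prove global convergence of gradient descent on disjoint patches and show that it can fail under overlap. The algorithms of \cite{gkm18,dg18} learn one kernel with overlap. For several kernels on disjoint patches, \cite{zwxlc21} treat ReLU. The closest work on several overlapping kernels is \cite{o18}, which proves local convergence for smooth activations. It assumes that all $rt$ shifted kernels are linearly independent, and its bounds contain their condition number to the power $rt+2$. With one channel, stride one and $r\ge k$, that assumption forces $t=1$. Our assumptions concern only the $t$ kernels themselves.

For fully connected networks, the factor $\lambda$ originates in \cite{zsjbd17} and persists in later work such as \cite{fcl20}. Under separation $\Delta$, \cite{zgj21} obtain the Hessian bound $\Omega(\Delta^3/t^3)$ for the absolute value activation. Recently \cite{brs26} proved the bound $\Omega(\Delta^3/\log^{3/2}t)$ for the $t\times t$ Gram matrix of ReLU features. This matrix is the restriction of the Hessian to rescalings of the neurons. Their Remark 4.7 leaves its tightness open, and reports a tight bound of Song for the Gram matrix of ReLU derivatives. We prove the same rate for the whole $kt\times kt$ Hessian, and our matching example also settles their question. Like these works, we use Hermite expansion and diagonal dominance; see also \cite{os20,nmm21}.

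Positive combinations of ReLUs can now be learned to prediction error $\epsilon$ in time polynomial in the dimension, the width and $1/\epsilon$ \cite{z26,ddwz26}. This class contains the ReLU CNNs considered here. Those algorithms rely on positivity and homogeneity, and do not cover sigmoid or tanh. We use \cite{z26} only to initialize Theorem~\ref{thm:relu}, where we extract the kernels and reduce the dependence on $1/\epsilon$ to a logarithm.

\medskip\noindent{\bf Notations.}
We write $[t]=\{1,\dots,t\}$ and $z_+=\max\{z,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices. We identify $\R^{k\times t}$ with $\R^{kt}$. The variable $z$ is standard Gaussian, and $\he_n$ are the orthonormal Hermite polynomials. Constants $C,c>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the activation unless stated otherwise. Time is counted in real arithmetic operations.

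\section{Problem Formulation}
Input coordinates are sites in $\Z^D\times[c_{\rm in}]$, where $c_{\rm in}$ is the number of channels. The window is a set of $k$ sites in $\prod_{\ell=1}^D\{0,\dots,k_\ell-1\}\times[c_{\rm in}]$, and $s_1,\dots,s_D\ge1$ are the strides. For $i\in\Z^D$, the patch $x_i=P_ix\in\R^k$ is the restriction of $x$ to the window shifted by $(s_1i_1,\dots,s_Di_D)$. The network uses the $r$ positions in $\mathcal R=\prod_\ell\{0,\dots,r_\ell-1\}$, whose patches cover $d$ sites. Samples follow
\[
\mathcal D:\quad x\sim\N(0,I_d),\quad y=F_{W^*}(x),\qquad\text{where}\quad F_W(x)=\sum_{i\in\mathcal R}\sum_{j=1}^t\phi(w_j^\top x_i).
\]
The model of \cite{zsd17} is the case $D=c_{\rm in}=1$, $s_1=k_1=k$. Overlap enters our bounds through
\[
\nu=\prod_{\ell=1}^D2\Big\lceil\frac{k_\ell}{s_\ell r_\ell}\Big\rceil,\qquad
\omega=\begin{cases}r&\text{if the patches are disjoint,}\\ \nu^{-2}&\text{otherwise.}\end{cases}
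\]
If the input is at least twice as long as the window along each axis, then $\nu=2^D$ for every stride.

For a sample $S$ with empirical mean $\wh\E$, the expected and empirical risks are
\[
f_{\mathcal D}(W)=\tfrac12\E(F_W(x)-y)^2,\qquad \wh f_S(W)=\tfrac12\wh\E(F_W(x)-y)^2.
\]
The Hessian of $f_{\mathcal D}$ at $W^*$ is $H^*=\E[\nabla F_{W^*}\nabla F_{W^*}^\top]$, with gradients taken in $W$. For $a=(a_1,\dots,a_t)\in\R^{kt}$ this reads
\begin{equation}\label{eq:form}
a^\top H^*a=\E\Big(\sum_{i\in\mathcal R}g_a(x_i)\Big)^2,\qquad g_a(x)=\sum_{j=1}^t(a_j^\top x)\,\phi'(w_j^{*\top}x)\quad(x\in\R^k).
\end{equation}

We use three properties of the activation. The first is assumed throughout, and the third is needed only for initialization.

\begin{property}\label{p:reg}
$\phi$ is locally Lipschitz, and $\phi'$ is the sum of a Lipschitz function and a step function with finitely many jumps. We call the jump locations kinks, and take $\phi'$ to be left-continuous.
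\end{property}
\begin{property}\label{p:nonpoly}
$\phi$ is not a polynomial of degree at most two.
\end{property}
\begin{property}\label{p:mean}
$\E\phi'(\sigma z)\ne0$ for all $\sigma>0$.
\end{property}

Every activation allowed in \cite{zsd17} has these properties. Examples are ReLU, leaky ReLU, squared ReLU, sigmoid and tanh. Softplus, GELU and SiLU have them as well.

\section{Positive Definiteness of the Hessian at Every Stride}\label{sec:hessian}

\begin{definition}
Let $b_j=\|w_j^*\|>0$ and $u_j=w_j^*/b_j$, and fix $B\ge1$ with $1/B\le b_j\le B$ for all $j$. The separation is $\Delta=\min_{j\ne l}(1-\langle u_j,u_l\rangle^2)^{1/2}$, with $\Delta=1$ if $t=1$. Let $\tail_N(g)=\sum_{n\ge N}(\E[g(z)\he_n(z)])^2$, and put
\[
\rho_N(\sigma)=\min\{\tail_N(\phi'(\sigma z)),\ \tail_N(z\phi'(\sigma z))\},\qquad \rho_N^*=\min_j\rho_N(b_j).
\]
\end{definition}
Property~\ref{p:nonpoly} makes every $\rho_N(\sigma)$ positive (Proposition~\ref{prop:rho}). The quantity $\rho$ in \eqref{eq:old} is a minimum of four terms, two of which form $\rho_2$. Hence $\rho_2\ge\rho$.

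\begin{theorem}[Hessian at the ground truth]\label{thm:pop}
For every window and all strides:
\begin{enumerate}
\item[(a)] If $W^*$ has full column rank, then
\[
\lambda_{\min}(H^*)\ge\omega\cdot\max\Big\{\frac{\rho_2(\sigma_t/\sqrt2)}{8\kappa^3},\ \frac{\rho_3^*}{11\kappa^6}\Big\}.
\]
\item[(b)] If $\Delta>0$, then $\lambda_{\min}(H^*)\ge\omega\rho_N^*/2$ for $N=\lceil4\Delta^{-2}\log(16t)\rceil$. Here $t$ may exceed $k$.
\end{enumerate}
For ReLU and leaky ReLU, (a) gives $\Omega(\omega/\kappa^3)$ and (b) gives $\Omega(\omega\Delta^3/\log^{3/2}(2t))$.
\end{theorem}

For disjoint patches, the first bound in (a) is \eqref{eq:old} with $\kappa$ in place of $\lambda$. The only other change is the factor $\sqrt2$ in the argument, which costs a constant for homogeneous activations. The second bound in (a) is polynomial in $1/\kappa$ however fast $\rho_2$ decays near zero.

Property~\ref{p:nonpoly} is also necessary for positive definiteness when $t\ge3$ and $W^*$ has full column rank. For quadratic $\phi$, the function $F_W$ depends only on $WW^\top$ and $W\mathbf 1$. The rotations of $\R^t$ that fix $\mathbf 1$ then give a curve of minimizers.

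\begin{theorem}[Optimality]\label{thm:sharp}
Let $\phi$ be ReLU, let $r\ge2$, and let $t$ be even. Each statement below holds for some network with $r$ disjoint patches, and for some network with $r$ overlapping patches and $\nu=2$.
\begin{enumerate}
\item[(a)] For any $t\ge4$ and $\kappa\ge1$, there are $t$ unit kernels with condition number $\kappa$ and $\lambda_{\min}(H^*)\lesssim\omega/\kappa^3$.
\item[(b)] For any $t\ge514$ and $0<\Delta\le1/32$, there are $t$ unit kernels with separation at least $\Delta$ and $\lambda_{\min}(H^*)\lesssim\omega\Delta^3/\log^{3/2}t$.
\end{enumerate}
\end{theorem}

Thus the factor $r$ can really be lost under overlap. In our examples this happens because some kernels are shifts of others.

We turn to finite samples. Let $m_0>0$ be any lower bound on $\lambda_{\min}(H^*)$, and let $\delta\in(0,1)$. For suitable constants $C_0,c_0,C_1$ put
\begin{equation}\label{eq:params}
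M_0=C_0B^2tr^2,\quad K=\frac{M_0}{m_0},\quad \varrho=\frac{c_0}{(BK)^2},\quad n_{\rm loc}=C_1kt(BK)^2\log^3\frac{2ktrBK}{\delta}.
\end{equation}

\begin{theorem}[Hessian near the ground truth]\label{thm:emp}
Let $|S|\ge n_{\rm loc}$ and fix $W$ with $\|W-W^*\|_F\le\varrho$. With probability at least $1-\delta$,
\[
\tfrac12m_0I\preceq\nabla^2\wh f_S(W)\preceq2M_0I.
\]
If $\phi$ is piecewise linear, this holds simultaneously for all such $W$ at which no preactivation equals a kink.
\end{theorem}

\section{Local Linear Convergence of Gradient Descent}\label{sec:gd}
When $\phi$ has kinks, Hessian bounds alone do not give convergence. We control the Jacobian of the network instead. If $\phi'$ is bounded, one sample serves for all iterations. Otherwise we follow the schedule of \cite{o18} and resample only during an initial phase.

\begin{theorem}[Linear convergence]\label{thm:gd}
Let $T_0=0$ if $\phi'$ is bounded, and $T_0=\lceil6K\log k\rceil$ otherwise. Fix $W^{(0)}$ with $\|W^{(0)}-W^*\|_F\le\varrho$. Draw independent samples $S_0,\dots,S_{T_0}$ of size at least $n_{\rm loc}$, and iterate
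\[
W^{(q+1)}=W^{(q)}-\frac1{3M_0}\nabla\wh f_{S_{\min\{q,T_0\}}}(W^{(q)}).
\]
With probability at least $1-(T_0+1)\delta$, for all $q\ge0$,
\[
\|W^{(q)}-W^*\|_F^2\le\Big(1-\frac1{6K}\Big)^q\|W^{(0)}-W^*\|_F^2.
\]
\end{theorem}

\section{Initialization by a Tensor Method}\label{sec:init}
Under overlap, the moments of one patch contain truncated shifts of all the kernels. A signed sum of at most $\nu$ patches cancels these terms exactly. Let $q_\ell=\lceil k_\ell/(s_\ell r_\ell)\rceil$, and define coefficients $\chi_i$ by
\[
\sum_{i\in\Z^D}\chi_iX^i=\prod_{\ell=1}^D(1-X_\ell)\big(1+X_\ell^{r_\ell}+\dots+X_\ell^{(q_\ell-1)r_\ell}\big).
\]
Then $\sum_i\chi_i=0$ and $\sum_i|\chi_i|\le\nu$. Extend $x$ to all sites by independent standard Gaussians, which the learner can generate. For a function $\psi$ on $\R^k$ put $\T\psi=\sum_i\chi_i\psi(x_{-i})$. For a long one-dimensional input this is just $\psi(x_0)-\psi(x_{-1})$.

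\begin{lemma}[Removing the overlap]\label{lem:overlap}
Let $g,\psi\in L^2(\N(0,I_k))$ and $G=\sum_{i\in\mathcal R}g(x_i)$. Then
\[
\E[G\cdot\T\psi]=\Cov(g,\psi)\qquad\text{and}\qquad\Var G\ge\omega\Var g.
\]
\end{lemma}

Let $\He_n$ be the normalized Hermite tensor (Appendix~\ref{app:prelim}), and let $\gamma_n(\sigma)=\E[\phi(\sigma z)\he_n(z)]$. The lemma gives
\begin{equation}\label{eq:moments}
\M_n:=\E[y\cdot\T\He_n]=\sum_{j=1}^t\gamma_n(b_j)u_j^{\otimes n}\qquad(n\ge1).
\end{equation}
Individual coefficients may vanish: $\gamma_2=0$ for sigmoid and $\gamma_3=0$ for ReLU. Finitely many of them always suffice.

\begin{lemma}\label{lem:nondeg}
Assume Properties~\ref{p:reg}--\ref{p:mean}, and let $\Sigma=\{\sigma\in\R:1/B\le|\sigma|\le B\}$. There are $n_0\ge3$ and $\mu\in(0,1]$, depending only on $\phi$ and $B$, such that for all $\sigma,\sigma'\in\Sigma$,
\[
\min\Big\{\rho_3(|\sigma|),\ |\gamma_1(\sigma)|,\ \max_{3\le n\le n_0}|\gamma_n(\sigma)|\Big\}\ge\mu,\qquad
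\max_{1\le n\le n_0}|\gamma_n(\sigma)-\gamma_n(\sigma')|\ge\mu|\sigma-\sigma'|.
\]
For ReLU, leaky ReLU and squared ReLU one can take $n_0=4$ and $\mu=c/B^2$.
\end{lemma}

Put $\Lambda=2tr\nu\kappa B/\mu$. We assume that the learner knows the architecture, $B$, $n_0$ and an upper bound on $\Lambda$, and can evaluate the one-dimensional integrals $\gamma_n$. The degrees of polynomials in $\Lambda$ may depend on $\phi$ and $n_0$. Recovery is always up to the order of the kernels.

\begin{theorem}[Initialization]\label{thm:init}
Assume Properties~\ref{p:reg}--\ref{p:mean}, and let $W^*$ have full column rank. For $\epsilon,\delta\in(0,1)$ there are $L=\poly(\Lambda,1/\epsilon,\log(2k/\delta))$ and an algorithm that uses $kL$ samples and $k^2L$ time. With probability at least $1-\delta$, its output satisfies $\|W^{(0)}-W^*\|_F\le\epsilon$.
\end{theorem}

\section{Global Convergence Guarantees}\label{sec:global}

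\begin{theorem}[Recovery at every stride]\label{thm:global}
Assume Properties~\ref{p:reg}--\ref{p:mean}, and let $W^*$ have full column rank. There are $L=\poly(\Lambda,\log(2k/\delta))$ and an algorithm that draws $kL$ samples and has the following guarantee with probability at least $1-\delta$. For every $\epsilon\in(0,1/2)$, after time $k^2L\log(1/\epsilon)$ its iterate satisfies $\|W-W^*\|_F\le\epsilon$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:pop}(a) we may take $m_0=\mu/(11\nu^2\kappa^6)$. Then $K$ and $1/\varrho$ are polynomial in $\Lambda$. Run Theorem~\ref{thm:init} with accuracy $\varrho$ and failure probability $\delta/2$. Then run Theorem~\ref{thm:gd} on new samples, with $\delta/(2T_0+2)$ in place of $\delta$. Each gradient costs $O(n_{\rm loc}krt)$ operations.
\end{proof}

Without the rank condition, the signs of ReLU kernels need not be identifiable. Since $z_+=(|z|+z)/2$, negating a set of kernels that sums to zero leaves the network unchanged. The network is determined by the kernels up to sign together with $v^*=\frac12\sum_jw_j^*$, and these can be recovered.

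\begin{theorem}[ReLU with any number of kernels]\label{thm:relu}
Let $\phi$ be ReLU, and suppose that $B$ and a lower bound $\Delta>0$ on the separation are known. There are $L=\poly(d,r,t,\nu,B,1/\Delta,\log(2/\delta))$ and an algorithm that draws $L$ samples and has the following guarantee with probability at least $1-\delta$. For every $\epsilon\in(0,1/2)$, after time $L\log(1/\epsilon)$ it has found $v^*$, and each $w_j^*$ up to sign, within error $\epsilon$.
\end{theorem}

\section{Conclusion}
Local strong convexity and polynomial-time recovery hold for CNNs with several kernels at every stride. For ReLU we have determined the worst-case curvature up to constants. We have not optimized the polynomials in the sample size. The model still has Gaussian inputs, noiseless labels, equal output weights and no padding. For activations other than ReLU and linearly dependent kernels, our guarantee is only local.

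\section{Proof Sketch}
\subsection{From overlapping patches to one patch}
Summing over positions multiplies a generating function by a geometric series along each axis. The polynomial $\chi$ telescopes these series. What remains is the central patch and patches too far away to be correlated with it. This gives the identity in Lemma~\ref{lem:overlap}, and Cauchy--Schwarz turns the identity into the variance bound. By \eqref{eq:form}, it then suffices to bound $\Var g_a$.

\subsection{Non-orthogonal kernels}
The factor $\lambda$ in \eqref{eq:old} is the price of comparing Gaussian densities in $t$ dimensions. We first give each kernel a private Gaussian coordinate. All other terms of $g_a$ are affine in that coordinate, so a projection removes them. The density comparison is then needed in only two dimensions. Without a rank condition, we use instead that the terms of $g_a$ are nearly orthogonal in every Hermite degree above $C\Delta^{-2}\log(2t)$.

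\subsection{Finding the span of the kernels}
To keep the sample size nearly linear in $k$, we estimate only slices of \eqref{eq:moments} with at most two free indices. We grow a subspace from the vector $\M_1$. It always correlates with some missing kernel, and slices along it reveal that kernel. Growing a subspace in stages is a familiar idea for multi-index models \cite{abm23,dikz25}. Here only a weak correlation passes from one stage to the next, so errors do not accumulate over the $t$ stages.

\appendix
\section*{Appendix}
\section{Preliminaries}\label{app:prelim}
\subsection{Useful facts}
We use standard facts about Gaussian chaos \cite{j97}. The symmetric tensor $\He_n(x)$ is defined by $\langle\He_n(x),u^{\otimes n}\rangle=\he_n(u^\top x)$ for unit $u$. The map $T\mapsto\langle T,\He_n\rangle$ is an isometry from symmetric tensors into $L^2$, and different degrees have orthogonal images. For unit $u$ and $v\perp u$, put
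\[
S_n(u,v)=n^{-1/2}\sum_{p=1}^nu^{\otimes(p-1)}\otimes v\otimes u^{\otimes(n-p)}.
\]
This tensor has norm $\|v\|$, is orthogonal to $u^{\otimes n}$, and is mapped to $(v^\top x)\he_{n-1}(u^\top x)$. A polynomial $P$ of degree $n$ satisfies $\|P\|_{L^q}\le q^{n/2}\|P\|_{L^2}$ for $q\ge2$.

\begin{fact}[\cite{v10}]\label{f:gauss}
An $m\times k$ standard Gaussian matrix has norm larger than $\sqrt m+\sqrt k+s$ with probability at most $2e^{-s^2/2}$.
\end{fact}

\begin{fact}[Randomized subspace iteration, \cite{hmt11}]\label{f:svd}
Let $A$ have $k$ rows. Using $O(t\log 2k)$ products of $A$ or $A^\top$ with a vector, and $k\poly(t,\log2k)$ further operations, one can find an orthogonal projection $\Pi$ of rank at most $2t+2$ with $\E\|(I-\Pi)A\|\le2\sigma_{t+1}(A)$.
\end{fact}

\begin{fact}[Robust tensor decomposition, a case of {\cite[Theorem 2.3]{bcmv14}}]\label{f:tensor}
Let $T=\sum_{j\le t}\pi_jv_j^{\otimes3}$, where $v_j\in\R^p$, $\|v_j\|\le1$, $\sigma_t([v_1\cdots v_t])\ge1/R$ and $1/R\le|\pi_j|\le R$. Given the entries of $T$ to accuracy $1/\poly(p,R,1/\zeta)$, a randomized algorithm running in time $\poly(p,R,1/\zeta)$ finds, with probability at least $0.9$, all the vectors $v_j/\|v_j\|$ within error $\zeta$, up to order and signs.
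\end{fact}

\begin{fact}[{\cite[Theorem 2.2]{z26}}, noiseless case]\label{f:zheng}
Let $f(x)=\sum_{l\le m}\alpha_l(v_l^\top x)_+$, with unit $v_l\in\R^d$, $\alpha_l\ge0$ and $\sum_l\alpha_l\le1$. For $\epsilon,\delta\in(0,1/10)$, an algorithm using $\poly(d,m,1/\epsilon,\log(1/\delta))$ Gaussian samples and operations returns, with probability at least $1-\delta$, a network $\wh f$ of the same form with at most $2m$ terms and $\|\wh f-f\|_{L^2}^2\le\epsilon$.
\end{fact}

\subsection{Matrix Bernstein inequality}
\begin{lemma}\label{lem:conc}
Let $Z$ be a random matrix with at most $p$ rows and columns. Suppose $\|a^\top Zb\|_{L^q}\le Lq^\beta$ for all unit $a,b$ and all $q\ge2$. Let $\epsilon,\delta\in(0,1]$. The mean of $n\ge C_\beta\epsilon^{-2}p\log^{\beta+1}(2p/(\epsilon\delta))$ independent copies satisfies $\|\wh\E Z-\E Z\|\le\epsilon L$ with probability at least $1-\delta$.
\end{lemma}
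\begin{proof}
We truncate as in \cite{zsjbd17}. Take $L=1$ and $q=\log(8n/\delta)$. By Minkowski's inequality, $\|Z\|_F$ has $L^q$ norm at most $pq^\beta$. So it exceeds $R=epq^\beta$ with probability at most $\delta/(8n)$. Set $Z$ to zero on this event. With probability at least $1-\delta/8$ no sample changes, and by Cauchy--Schwarz the mean moves by at most $2^\beta/\sqrt n$.

Summing the hypothesis with $q=2$ over a basis gives $\|\E ZZ^\top\|,\|\E Z^\top Z\|\le4^\beta p$. The matrix Bernstein inequality \cite[Theorem 1.6]{t12} therefore bounds the deviation of the truncated mean by $C_\beta(\sqrt{p\log(4p/\delta)/n}+R\log(4p/\delta)/n)$, with probability at least $1-\delta/2$. For the stated $n$ the total error is at most $\epsilon$.
\end{proof}

\section{Properties of Activation Functions}
\begin{proposition}\label{prop:rho}
Under Properties~\ref{p:reg} and \ref{p:nonpoly}, each $\rho_N$ is positive and continuous on $(0,\infty)$. For $N\ge2$, ReLU, leaky ReLU and $|z|/2$ have $\rho_N(\sigma)\asymp N^{-3/2}$, and squared ReLU has $\rho_N(\sigma)\asymp\sigma^2N^{-5/2}$.
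\end{proposition}
\begin{proof}
Property~\ref{p:reg} gives $|\phi'(z)|\le C(1+|z|)$, so continuity follows from dominated convergence. If $\rho_N(\sigma)=0$, then $\phi'(\sigma z)$ or $z\phi'(\sigma z)$ is a polynomial almost everywhere. In the second case its constant term is zero, because $\phi'$ is locally bounded. So $\phi'$ is a polynomial in both cases. It is affine by the growth bound, which contradicts Property~\ref{p:nonpoly}.

Let $p\in\{0,1,2\}$, with $z_+^0=\mathbf 1_{z>0}$. For $n>p$, integrating by parts $p+1$ times gives
\[
\E[z_+^p\he_n(z)]=\frac{p!}{\sqrt{2\pi}}\sqrt{\frac{(n-p-1)!}{n!}}\;\he_{n-p-1}(0).
\]
We have $\he_{2l}(0)^2=\binom{2l}{l}4^{-l}\asymp(l+1)^{-1/2}$ and $\he_{2l+1}(0)=0$. Hence
\begin{equation}\label{eq:coef}
(\E[z_+^p\he_n(z)])^2\asymp n^{-p-3/2}\ \text{ if $n-p$ is odd,}\qquad\text{and it is zero if $n-p$ is even.}
\end{equation}
Summing over $n\ge N$ gives the rates. Adding a linear function to $\phi$ does not change $\rho_N$ for $N\ge2$, which covers leaky ReLU and $|z|/2$.
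\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nondeg}]
The set $\Sigma$ is compact. Each $\gamma_n$ is continuously differentiable away from zero, with $\gamma_n'(\sigma)=\E[z\phi'(\sigma z)\he_n(z)]$. The functions $\rho_3(|\sigma|)$ and $\gamma_1(\sigma)=\sigma\E\phi'(\sigma z)$ are continuous and nonzero on $\Sigma$, so they are bounded away from zero.

Suppose one of the two remaining conditions fails for $(n_0,\mu)=(m,1/m)$ for infinitely many $m$, and pass to a convergent subsequence of witnesses. For the first condition, the limit satisfies $\gamma_n(\sigma)=0$ for all $n\ge3$. This contradicts Property~\ref{p:nonpoly}. For the second, let the limits be $\sigma,\sigma'$.

If $\sigma=\sigma'$, the mean value theorem gives $\gamma_n'(\sigma)=0$ for all $n\ge1$. Then $z\phi'(\sigma z)$ is constant, which contradicts Proposition~\ref{prop:rho}. If $\sigma\ne\sigma'$, then $\phi(\sigma z)-\phi(\sigma'z)$ is constant, and setting $z=0$ shows that it vanishes. When $|\sigma|\ne|\sigma'|$, iterating this identity toward the origin shows that $\phi$ is constant. When $\sigma'=-\sigma$, the function $\phi$ is even. Both contradict Property~\ref{p:mean}.

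For ReLU and leaky ReLU, $\gamma_1(\sigma)$ and $\gamma_4(\sigma)$ are nonzero constant multiples of $\sigma$ and $|\sigma|$. For squared ReLU, $\gamma_1(\sigma)$ and $\gamma_3(\sigma)$ are nonzero constant multiples of $\sigma|\sigma|$. With Proposition~\ref{prop:rho}, this gives the last claim.
\end{proof}

\section{Positive Definiteness of the Hessian at the Ground Truth}
\subsection{Reduction to one patch}
\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $\Gamma(v)=\Cov(g(x_v),\psi(x_0))$ for $v\in\Z^D$. If $s_\ell|v_\ell|\ge k_\ell$ for some $\ell$, the two patches are disjoint and $\Gamma(v)=0$. Since $\E\T\psi=0$, translation invariance gives
\[
\E[G\cdot\T\psi]=\sum_{i\in\mathcal R}\sum_{i'}\chi_{i'}\Gamma(i+i').
\]
The coefficient of $\Gamma(v)$ here is the coefficient of $X^v$ in
\[
\Big(\sum_{i\in\mathcal R}X^i\Big)\Big(\sum_{i'}\chi_{i'}X^{i'}\Big)=\prod_\ell(1-X_\ell^{q_\ell r_\ell}).
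\]
As $s_\ell q_\ell r_\ell\ge k_\ell$, only $\Gamma(0)=\Cov(g,\psi)$ survives.

Now take $\psi=g$. Since $\sum_i\chi_i=0$, we have $\|\T g\|_{L^2}=\|\T(g-\E g)\|_{L^2}\le\nu\sqrt{\Var g}$. Hence $\Var g=\Cov(G,\T g)\le\nu\sqrt{\Var G\,\Var g}$, that is, $\Var G\ge\nu^{-2}\Var g$. For disjoint patches, independence gives $\Var G=r\Var g$.
\end{proof}

\subsection{Lower bound by private coordinates}
\begin{lemma}\label{lem:private}
If $W^*$ has full column rank, then $\Var g_a\ge\rho_2(\sigma_t/\sqrt2)\|a\|^2/(8\kappa^3)$.
\end{lemma}
\begin{proof}
Write $W=W^*$, $\sigma=\sigma_t$ and $g_j=(a_j^\top x)\phi'(w_j^\top x)$. Pad all $w_j$ and $a_j$ with $t$ zeros, and let $x\sim\N(0,I_{k+t})$. The columns $e_1,\dots,e_t$ of
\[
\begin{bmatrix}\sigma W(W^\top W)^{-1}\\ \big(I-\sigma^2(W^\top W)^{-1}\big)^{1/2}\end{bmatrix}
\]
are orthonormal and satisfy $\langle e_l,w_j\rangle=\sigma\mathbf 1_{j=l}$.

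\emph{Separating the kernels.} Extend the $e_l$ to an orthonormal basis, and use the corresponding product Hermite basis of $L^2$. Let $\Pi_l$ project onto the basis elements of degree at least two in $e_l^\top x$. These projections commute and annihilate constants. For $l\ne j$, the function $g_j$ is affine in $e_l^\top x$, so $\Pi_lg_j=0$. Therefore $\Pi_jg_a=\Pi_jg_j$, and for $l\ne j$,
\[
\langle\Pi_jg_a,\Pi_lg_a\rangle=\langle\Pi_j\Pi_lg_j,g_a\rangle=0.
\]
The function $\bar g=\sum_j\Pi_jg_a$ thus satisfies $\Cov(g_a,\bar g)=\|\bar g\|_{L^2}^2=\sum_j\|\Pi_jg_j\|_{L^2}^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:split}
\Var g_a\ge\sum_j\|\Pi_jg_j\|_{L^2}^2.
\end{equation}

\emph{One kernel.} Write $w_j=\sigma(e_j+\tau e')$ with a unit vector $e'\perp e_j$. Then $1+\tau^2\le\kappa^2$. Write $a_j=\alpha e_j+(\beta+\alpha\tau)e'+v$ with $v\perp e_j,e'$. Put $Y=w_j^\top x/\sigma$ and $Z=e'^\top x$, and let $x'$ be the component of $x$ orthogonal to $e_j,e'$. Then
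\[
g_j=(\alpha Y+\beta Z+v^\top x')\,\phi'(\sigma Y).
\]
Moreover $\Pi_jg_j=g_j-A$, where $A$ is affine in $Y$ for fixed $(Z,x')$. The pair $(Y,Z)$ is independent of $x'$ and has density
\[
\frac1{2\pi}e^{-(Y-\tau Z)^2/2-Z^2/2}\ \ge\ \frac1{2\kappa}\cdot\frac\kappa\pi e^{-Y^2-\kappa^2Z^2}.
\]
At the cost of a factor $2\kappa$, we may therefore compute $\E(g_j-A)^2$ with independent $Y\sim\N(0,\frac12)$ and $Z\sim\N(0,\frac1{2\kappa^2})$.

Under this law, let $R_0$ and $R_1$ be the residuals of $\phi'(\sigma Y)$ and $Y\phi'(\sigma Y)$ after projection onto affine functions of $Y$. With $\bar\rho=\rho_2(\sigma/\sqrt2)$, we have $\E R_0^2\ge\bar\rho$ and $\E R_1^2\ge\bar\rho/2$. Conditioning on $(Z,x')$ gives
\[
2\kappa\|\Pi_jg_j\|_{L^2}^2\ge\E\big(\alpha R_1+(\beta Z+v^\top x')R_0\big)^2\ge\bar\rho\Big(\frac{\alpha^2}2+\frac{\beta^2}{2\kappa^2}+\|v\|^2\Big).
\]
The cross term vanishes because $\beta Z+v^\top x'$ is centered and independent of $Y$. Finally $\|a_j\|^2\le2\kappa^2\alpha^2+2\beta^2+\|v\|^2$, so the last bracket is at least $\|a_j\|^2/(4\kappa^2)$. Substitute into \eqref{eq:split}.
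\end{proof}

\subsection{Lower bounds by Hermite expansion}
\begin{lemma}\label{lem:chaos}
If $W^*$ has full column rank, then $\Var g_a\ge\rho_3^*\|a\|^2/(11\kappa^6)$. If $\Delta>0$ and $N=\lceil4\Delta^{-2}\log(16t)\rceil$, then $\Var g_a\ge\rho_N^*\|a\|^2/2$.
\end{lemma}
\begin{proof}
Write $a_j=\alpha_ju_j+a_j^\perp$ with $a_j^\perp\perp u_j$. The degree-$n$ component of the $j$-th term of $g_a$ corresponds to $T_{j,n}=\beta_{j,n}u_j^{\otimes n}+S_n(u_j,v_{j,n})$, where
\[
\beta_{j,n}=\alpha_j\E[z\phi'(b_jz)\he_n(z)],\qquad v_{j,n}=\E[\phi'(b_jz)\he_{n-1}(z)]\,a_j^\perp.
\]
So $\Var g_a=\sum_{n\ge1}\|\sum_jT_{j,n}\|^2$, and $\sum_{n\ge m}\|T_{j,n}\|^2\ge\rho_m^*\|a_j\|^2$ for every $m\ge1$. Fix $n$, drop it from the subscripts, and put $T=\sum_jT_j$. It remains to compare $\|T\|^2$ with $\sum_j\|T_j\|^2$.

\emph{Full rank and $n\ge3$.} The matrix $U=[u_1\cdots u_t]$ has $\sigma_t(U)\ge\sigma_t/\max_jb_j\ge1/\kappa$. Let $u_j^\dagger$ be the rows of its pseudoinverse $U^\dagger$, so that $\langle u_j^\dagger,u_l\rangle=\mathbf 1_{j=l}$ and $\|u_j^\dagger\|\le\kappa$. Let $D_j$ be the contraction of the first two indices of $T$ with $u_j^\dagger$. The $D_j$ are distinct blocks of $(U^\dagger\otimes U^\dagger\otimes I)T$, so $\sum_j\|D_j\|^2\le\kappa^4\|T\|^2$.

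For $l\ne j$, every summand of $T_l$ has $u_l$ in one of its first two positions. So only $T_j$ contributes to $D_j$, and
\[
\|D_j\|^2=X_j^2+\tfrac{n-2}n\|v_j\|^2\ge X_j^2+\tfrac13\|v_j\|^2,\qquad X_j=\beta_j+\tfrac2{\sqrt n}\langle v_j,u_j^\dagger\rangle.
\]
Since $\beta_j^2\le2X_j^2+\frac83\kappa^2\|v_j\|^2$, we get $\|T_j\|^2\le11\kappa^2\|D_j\|^2$. Hence $\sum_j\|T_j\|^2\le11\kappa^6\|T\|^2$.

\emph{Separation and $n\ge N$.} For $j\ne l$ let $\theta=\langle u_j,u_l\rangle$ and $s=n(1-\theta^2)\ge4\log(16t)$. Expanding the tensors gives
\begin{align*}
\langle T_j,T_l\rangle={}&\theta^n\beta_j\beta_l+\theta^{n-1}\langle v_j,v_l\rangle+\sqrt n\,\theta^{n-1}\big(\beta_j\langle u_j,v_l\rangle+\beta_l\langle v_j,u_l\rangle\big)\\
&+(n-1)\theta^{n-2}\langle v_j,u_l\rangle\langle u_j,v_l\rangle.
\end{align*}
We have $|\langle v_j,u_l\rangle|\le\sqrt{1-\theta^2}\|v_j\|$, the same with $j$ and $l$ exchanged, and $|\theta|^{n-2}\le e^{1-s/2}$. So $|\langle T_j,T_l\rangle|$ is at most $\|T_j\|\|T_l\|$ times
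\[
e^{1-s/2}(1+\sqrt s+s)\le\tfrac32e^{1-s/2}(1+s)\le8e^{-s/4}\le\frac1{2t}.
\]
Here we used $(1+s)e^{-s/4}\le4e^{-3/4}$. Summing over pairs gives $\|T\|^2\ge\frac12\sum_j\|T_j\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
By \eqref{eq:form} and Lemma~\ref{lem:overlap}, $a^\top H^*a\ge\omega\Var g_a$. Apply Lemmas~\ref{lem:private} and \ref{lem:chaos}. The explicit rates follow from Proposition~\ref{prop:rho}.
\end{proof}

\subsection{Matching upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We first construct, on one patch, $t'$ unit kernels and a direction $a$ with $\E g_a=0$ and $\E g_a^2/\|a\|^2$ small.

(a) Let $t'\ge2$ and $\cot\theta=\kappa$. Take $u_{1,2}=\cos\theta\,e_1\pm\sin\theta\,e_2$, and $u_j=e_j$ for $j\ge3$. The extreme singular values are $\sqrt2\cos\theta$ and $\sqrt2\sin\theta$, so the condition number is $\kappa$. Let $a_1=-a_2=e_1$ and $a_j=0$ otherwise, and write $z_l=e_l^\top x$. Then $g_a$ is odd in $z_2$, and $|g_a|\le|z_1|\mathbf 1\{|z_1|\le|z_2|/\kappa\}$. Thus $\E g_a=0$ and $\E g_a^2\lesssim\kappa^{-3}$.

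(b) Let $t'\ge257$ and $m=\lceil\log_{16}t'\rceil+1\ge4$. Then $2\cdot4^{m-1}\le t'\le16^{m-1}$. By a volume argument, the unit ball of $\R^{m-1}$ contains $t'$ points at pairwise distance at least $1/16$. Lift them to the upper hemisphere, which gives unit vectors $p_j\in\R^m$ and does not decrease distances. Put
\[
\eta=512\Delta^2\le\tfrac12,\qquad u_j=(\sqrt{1-\eta},\ \sqrt\eta\,p_j).
\]
For $j\ne l$ we have $0\le\langle u_j,u_l\rangle=1-\eta\|p_j-p_l\|^2/2\le1-\Delta^2$. So the separation is at least $\Delta$.

Take $a_j=\alpha_ju_j$ with $\|\alpha\|=1$, so that $g_a=\sum_j\alpha_j(u_j^\top x)_+$. Let $G_n=(\langle u_j,u_l\rangle^n)_{j,l}$ and $\gamma_n=\gamma_n(1)$. Then $\E g_a^2=\sum_n\gamma_n^2\alpha^\top G_n\alpha$, and $\gamma_n^2\lesssim n^{-5/2}$ for $n\ge1$ by \eqref{eq:coef}.

Let $\mathcal A$ be the space of $\alpha$ with $\sum_j\alpha_jp_j^{\otimes q}=0$ for all $0\le q<m$. Its codimension is at most $\binom{2m-1}m\le4^{m-1}\le t'/2$. Every $\alpha\in\mathcal A$ has $\E g_a=0$. Put $N_0=m/(16e\eta)$. For unit $\alpha\in\mathcal A$,
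\[
\alpha^\top G_n\alpha=\sum_{q=m}^n\binom nq\eta^q(1-\eta)^{n-q}\Big\|\sum_j\alpha_jp_j^{\otimes q}\Big\|^2\le t'\binom nm\eta^m\le\Big(\frac n{N_0}\Big)^m.
\]
Since $m\ge4$, the degrees $n\le N_0$ contribute at most $C\sum_{1\le n\le N_0}n^{-5/2}(n/N_0)^4\lesssim N_0^{-3/2}$. The matrix $\sum_{n>N_0}\gamma_n^2G_n$ is positive semidefinite with trace $O(t'N_0^{-3/2})$. As $\dim\mathcal A\ge t'/2$, its quadratic form is $O(N_0^{-3/2})$ at some unit $\alpha\in\mathcal A$. For this $\alpha$ we get $\E g_a^2\lesssim\Delta^3/\log^{3/2}t'$.

For disjoint patches take $t'=t$. Since $\E g_a=0$, we have $a^\top H^*a=r\E g_a^2$, as required.

For overlapping patches take $t'=t/2$. Use a one-dimensional input with as many channels as the dimension of the $u_j$, a window of length two, and stride one. Then $\nu=2$. Take the kernels $(u_j,0)$ and $(0,u_j)$, which have the same condition number and separation as the $u_j$. Perturb them in the directions $(a_j,0)$ and $(0,-a_j)$. If $x^{(i)}$ is the input at location $i$, the sum in \eqref{eq:form} telescopes to $g_a(x^{(0)})-g_a(x^{(r)})$. The Rayleigh quotient is therefore $\E g_a^2/\|a\|^2$.
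\end{proof}

\section{The Empirical Risk near the Ground Truth}
Let $n=|S|$, and let $J_W$ be the $n\times kt$ matrix with rows $\nabla F_W(x)^\top/\sqrt n$. For $\|W-W^*\|_F\le1$, the bound $|\phi'(z)|\le C(1+|z|)$ gives
\begin{equation}\label{eq:Lq}
\|\langle\nabla F_W,a\rangle\|_{L^q}\le CBr\sqrt t\,q\|a\|\qquad(q\ge2).
\end{equation}
In particular $H^*\preceq M_0I$ and $K\ge1$, once $C_0$ is large. The constants in \eqref{eq:params} are chosen in the order $C_0,c_0,C_1$.

\subsection{Stability of the Jacobian}
The next proof counts the samples that can cross a kink, as is common for ReLU networks \cite{os20}.

\begin{lemma}\label{lem:jac}
Let $\Omega$ be one of the following sets: (i) a fixed segment from $W^*$ of length at most $\varrho$; (ii) the Frobenius ball of radius $\varrho/\sqrt k$ around $W^*$; (iii) if $\phi'$ is bounded, the ball of radius $\varrho$. If $n\ge n_{\rm loc}$, then with probability at least $1-\delta$,
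\[
\|J_{W^*}^\top J_{W^*}-H^*\|\le m_0/8\qquad\text{and}\qquad\sup_{W\in\Omega}\|J_W-J_{W^*}\|\le\sqrt{m_0}/8.
\]
On this event, every average of matrices $J_W$ with $W\in\Omega$ has singular values in $[0.8\sqrt{m_0},1.2\sqrt{M_0}]$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:Lq} and Lemma~\ref{lem:conc}, with $p=kt$, $\beta=2$, $L=M_0$ and $\epsilon=1/(8K)$. For the second, put
\[
\Gamma_{ij}=\big\|\wh\E\big[(\phi'(w_j^\top x_i)-\phi'(w_j^{*\top}x_i))^2x_ix_i^\top\big]\big\|.
\]
The triangle inequality gives $\|J_W-J_{W^*}\|^2\le r^2t\max_{i,j}\Gamma_{ij}$. Since $m_0/(r^2t)=C_0B^2/K$, it suffices to prove $\Gamma_{ij}\le C\sqrt{c_0}/K$ on $\Omega$ and take $c_0$ small. Fix $i,j$. Each event below has probability at least $1-\delta/(10rt)$.

Let $v=w_j-w_j^*$ and $\theta=\varrho^{2/3}$. Call a sample bad if $|v^\top x_i|>\theta$, or if $w_j^{*\top}x_i$ is within $\theta$ of a kink. Lemma~\ref{lem:conc} gives $\|\wh\E x_ix_i^\top\|\le2$. So for all $\|v\|\le\varrho$, the first kind forms a fraction at most $2\varrho^2/\theta^2=2\theta$ of the samples. The second kind does not depend on $v$ and has probability $O(B\theta)$. By the Chernoff bound, the bad fraction is at most $\alpha=CB\theta\le1$, simultaneously for all $v$.

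There are at most $(e/\alpha)^{\alpha n}$ sets $I$ of at most $\alpha n$ samples. By Fact~\ref{f:gauss} and a union bound, all of them satisfy
\[
\Big\|\frac1n\sum_{x\in I}x_ix_i^\top\Big\|\lesssim\alpha\log\frac e\alpha+\frac{k+\log(2rt/\delta)}n\lesssim\frac{\sqrt{c_0}}K.
\]
The last step uses $\alpha\log(e/\alpha)\lesssim\alpha^{3/4}\lesssim B\sqrt\varrho=\sqrt{c_0}/K$.

On a good sample no kink is crossed, so the two values of $\phi'$ differ by $O(\theta)$. On a bad sample they differ by $O(1+|v^\top x_i|)$, and by $O(1)$ if $\phi'$ is bounded. Therefore
\[
\Gamma_{ij}\lesssim\theta^2+\frac{\sqrt{c_0}}K+\big\|\wh\E[(v^\top x_i)^2x_ix_i^\top]\big\|,
\]
and the last term is absent in case (iii). In case (i) the direction of $v$ is fixed, so Lemma~\ref{lem:conc} bounds this term by $C\varrho^2$. In case (ii) it is at most $(\varrho^2/k)\|\wh\E[\|x_i\|^2x_ix_i^\top]\|\le C\varrho^2$, by the same lemma. Both $\theta^2$ and $\varrho^2$ are at most $\sqrt{c_0}/K$. This proves the second bound. The last claim follows from Weyl's inequality.
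\end{proof}

\subsection{Main results}
\begin{proof}[Proof of Theorem~\ref{thm:emp}]
For fixed $W$ the Hessian exists almost surely, and it equals $J_W^\top J_W+R$. Here $R$ is block diagonal, with blocks $\sum_i\wh\E[(F_W-y)\phi''(w_j^\top x_i)x_ix_i^\top]$. Integrating \eqref{eq:Lq} along the segment gives $\|F_W-y\|_{L^q}\le CBr\sqrt t\,q\varrho$. Since $|\phi''|\le C$ almost everywhere, Lemma~\ref{lem:conc} gives
\[
\|R\|\le C\sum_i\big\|\wh\E[|F_W-y|\,x_ix_i^\top]\big\|\le CBr^2\sqrt t\,\varrho\le m_0/8.
\]
Combine this with Lemma~\ref{lem:jac}(i), using failure probability $\delta/2$ for each. If $\phi$ is piecewise linear, then $R=0$ away from the kinks, and Lemma~\ref{lem:jac}(iii) gives the uniform claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Work on the event of Lemma~\ref{lem:jac}. Let $W=W^*+a\in\Omega$ and $\bar J=\int_0^1J_{W^*+sa}\,ds$. As $\phi$ is locally Lipschitz, the vector of residuals divided by $\sqrt n$ equals $\xi=\bar Ja$. Hence $\nabla\wh f_S(W)=J_W^\top\xi$. We have $\|\xi\|\ge0.8\sqrt{m_0}\|a\|$ and $\|J_W-\bar J\|\le\sqrt{m_0}/4$. It follows that
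\[
\langle\nabla\wh f_S(W),a\rangle\ge\|\xi\|^2-\tfrac14\sqrt{m_0}\|a\|\|\xi\|\ge\tfrac23\|\xi\|^2,\qquad\|\nabla\wh f_S(W)\|^2\le1.44M_0\|\xi\|^2.
\]
Consequently
\[
\Big\|a-\frac{\nabla\wh f_S(W)}{3M_0}\Big\|^2\le\|a\|^2-\Big(\frac49-0.16\Big)\frac{\|\xi\|^2}{M_0}\le\Big(1-\frac1{6K}\Big)\|a\|^2.
\]
If $\phi'$ is bounded, case (iii) covers all iterations. Otherwise apply case (i) to each of the first $T_0$ steps, whose samples are independent of the current iterate. After these steps the iterate lies in the ball of case (ii), which covers all later iterations.
\end{proof}

\section{Initialization}
\subsection{Linearly independent kernels}
\begin{proof}[Proof of Theorem~\ref{thm:init}]
Constants may now depend on $n_0$. On $\Sigma$ we have $|\gamma_n|\le CB^2$ and $|\gamma_n'|\le CB$. For $n\le n_0$ and unit vectors $v_1,\dots,v_n$, H\"older's inequality gives
\[
\|y\langle\T\He_n,v_1\otimes\dots\otimes v_n\rangle\|_{L^q}\le C\nu rtB^2q^{1+n/2}.
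\]
Consider a contraction of $\M_n$ with fixed unit vectors that leaves at most two free indices. By \eqref{eq:moments} and Lemma~\ref{lem:conc}, it can be estimated to spectral error $\epsilon'$ from $k\poly(\Lambda,1/\epsilon',\log2k)$ samples. We make $\poly(t)$ such estimates, each on new samples, with total failure probability at most $0.01$. Let $\zeta=\epsilon\Lambda^{-C_2}$ for a large constant $C_2$. The other constants below do not depend on $C_2$.

\emph{Step 1: the span.} Let $V$ be spanned by an estimate of $\M_1$ with error at most $\zeta$. Repeat the following round $t$ times. For each $e$ in an orthonormal basis of $V$ and each $3\le n\le n_0$, consider
\[
A_{n,e}=\M_n(I,I,e,\dots,e)=\sum_j\gamma_n(b_j)\langle u_j,e\rangle^{n-2}u_ju_j^\top.
\]
Place these matrices side by side to form $A$, which has rank at most $t$. Compute an estimate with $\|\wh A-A\|\le\epsilon'$. Apply Fact~\ref{f:svd} to $\wh A$, and add the range of $\Pi$ to $V$. Throughout, $\dim V\le5t^2$. By Markov's inequality, with probability at least $0.99$ every round has $\|(I-\Pi)A\|\le201t\epsilon'$.

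Let $\mathcal J=\{j:\dist(u_j,V)>\zeta\}$ at the start of a round. We show that a nonempty $\mathcal J$ loses an element. The vector $v=\sum_{j\in\mathcal J}\gamma_1(b_j)u_j$ has norm at least $\mu/\kappa$. It equals $\M_1-\sum_{j\notin\mathcal J}\gamma_1(b_j)u_j$, so $\dist(v,V)\le CtB^2\zeta\le\mu/(2\kappa)$. Its projection onto $V$ therefore has norm at least $\mu/(2\kappa)$. By the triangle inequality, some $u_j$ with $j\in\mathcal J$ has a projection of norm at least $c\mu/(\kappa tB^2)$.

By Lemma~\ref{lem:nondeg}, some pair $(n,e)$ then has $|\gamma_n(b_j)\langle u_j,e\rangle^{n-2}|\ge\Lambda^{-C}$. Let $u_j^\dagger$ be the dual vector from the proof of Lemma~\ref{lem:chaos}. Since $A_{n,e}u_j^\dagger=\gamma_n(b_j)\langle u_j,e\rangle^{n-2}u_j$, we obtain
\[
\|(I-\Pi)u_j\|\le201t\kappa\Lambda^C\epsilon'\le\zeta
\]
for a suitable $\epsilon'=\zeta/\poly(\Lambda)$, the same in every round. As $V$ only grows, $\mathcal J$ is empty after $t$ rounds.

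The matrix $\wh A$ need not be formed. With $s=e^\top x$ and $x'=x-se$,
\[
\He_n(x)(I,I,e,\dots,e)=\he_n(s)ee^\top+\frac{\he_{n-1}(s)}{\sqrt n}(ex'^\top+x'e^\top)+\frac{\he_{n-2}(s)}{\sqrt{n(n-1)}}(x'x'^\top-I+ee^\top).
\]
So multiplying one block of $\wh A$ by a vector costs $O(\nu k)$ per sample.

\emph{Step 2: the directions.} Let the columns $e$ of $Q$ be an orthonormal basis of $V$, and let $v_j=Q^\top u_j$. Then $\|Qv_j-u_j\|\le\zeta$ and $\sigma_t([v_1\cdots v_t])\ge1/(2\kappa)$. Draw independent standard Gaussians $\xi_{n,e}$, and consider
\[
T=\sum_{n=3}^{n_0}\sum_e\xi_{n,e}\M_n(Q,Q,Q,e,\dots,e)=\sum_j\pi_jv_j^{\otimes3},\qquad\pi_j=\sum_{n,e}\xi_{n,e}\gamma_n(b_j)\langle u_j,e\rangle^{n-3}.
\]
By Lemma~\ref{lem:nondeg}, each $\pi_j$ is a centered Gaussian with standard deviation in $[\Lambda^{-C},\Lambda^C]$. After increasing $C$, with probability at least $0.99$ all $|\pi_j|$ lie in $[\Lambda^{-C},\Lambda^C]$ and all $|\xi_{n,e}|$ are at most $\Lambda^C$. Estimate the entries of $T$, apply Fact~\ref{f:tensor}, and map the results back by $Q$. After reordering, this gives vectors $\wh u_j$ within $3\zeta$ of $\pm u_j$.

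\emph{Step 3: norms and signs.} Negating both $u_j$ and $b_j$ changes neither $w_j^*$ nor \eqref{eq:moments}. So we may assume $\|\wh u_j-u_j\|\le3\zeta$, with a signed $b_j\in\Sigma$. The dual vectors $\wh u_j^\dagger$ of $\wh u_1,\dots,\wh u_t$ have norm at most $2\kappa$. Hence $|\langle\wh u_j^\dagger,u_l\rangle-\mathbf 1_{j=l}|\le6\kappa\zeta$, and
\[
|\langle\M_n,(\wh u_j^\dagger)^{\otimes n}\rangle-\gamma_n(b_j)|\le\Lambda^C\zeta\qquad(1\le n\le n_0).
\]
Estimate these contractions within $\zeta$. Choose $\wh b_j$ in a $\zeta$-net of $\Sigma$ so that $(\gamma_n(\wh b_j))_{1\le n\le n_0}$ is closest to the estimates in the maximum norm. Lemma~\ref{lem:nondeg} gives $|\wh b_j-b_j|\le\Lambda^C\zeta$. For large $C_2$, the matrix with columns $\wh b_j\wh u_j$ is within $\epsilon/3$ of $W^*$ in Frobenius norm.

One run succeeds with probability at least $0.8$. Make $O(\log(2/\delta))$ independent runs, and return an output that is within $2\epsilon/3$ of more than half of the outputs. Distance here is the Frobenius distance minimized over column orders, which is an assignment problem. With probability at least $1-\delta$ most runs succeed. Such an output then exists, and it has error at most $\epsilon$.
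\end{proof}

\subsection{ReLU kernels without a rank condition}
\begin{proof}[Proof of Theorem~\ref{thm:relu}]
\emph{Local stage.} We run gradient descent on the model
\[
\sum_{i\in\mathcal R}\Big(\frac12\sum_j|w_j^\top x_i|+v^\top x_i\Big).
\]
It equals $F_{W^*}$ at $v=v^*$ and $w_j=\pm w_j^*$, for any signs. In a direction $(a,a_0)$, the patch function in \eqref{eq:form} becomes $g_a(x)+a_0^\top x$, where $g_a$ is defined with the activation $|z|/2$. Since $g_a$ is even, the variance of this function is $\Var g_a+\|a_0\|^2$. By Lemmas~\ref{lem:overlap} and \ref{lem:chaos} and Proposition~\ref{prop:rho}, we may take $m_0=c\,\omega\Delta^3/\log^{3/2}(2t)$.

The new block of the Jacobian obeys \eqref{eq:Lq} and does not depend on the parameters. So Lemma~\ref{lem:jac} and Theorem~\ref{thm:gd} hold with $t+1$ in place of $t$ and with $T_0=0$. It remains to initialize within the inverse polynomial radius $\varrho$.

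\emph{Moments from a predictor.} Apply Fact~\ref{f:zheng} to $F_{W^*}/(rtB)$. After rescaling, we get $\wh F=\sum_l\alpha_l(v_l^\top x)_+$ with unit $v_l$, $\alpha_l\ge0$, $\sum_l\alpha_l\le rtB$ and $\|\wh F-F_{W^*}\|_{L^2}\le\epsilon_0$. Extend each $v_l$ by zeros to all sites. For even $n\ge2$ and unit $u\in\R^k$, define
\[
p_n(u)=\sum_jb_j\langle u_j,u\rangle^n,\qquad\wh p_n(u)=\sum_{i,l}\chi_i\alpha_l\langle P_{-i}v_l,u\rangle^n.
\]
The statistic $p_n$ serves as a closeness test in \cite{ddwz26}. The correlations of $F_{W^*}$ and $\wh F$ with $\T[\he_n(u^\top\cdot)]$ are $\gamma_n(1)p_n(u)$ and $\gamma_n(1)\wh p_n(u)$. By Cauchy--Schwarz and \eqref{eq:coef}, $|p_n(u)-\wh p_n(u)|\le C\nu n^{5/4}\epsilon_0$ for all unit $u$. In the same way, $\wh v=\frac12\sum_{i,l}\chi_i\alpha_lP_{-i}v_l$ is within $\nu\epsilon_0$ of $\M_1=v^*$.

Let $\zeta\le\min\{\Delta,1/B\}/5$. Take the least even $n',n''$ with
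\[
tBe^{-n'\zeta^2/2}\le\zeta,\qquad n''\ge n'(B/\zeta)\log(2\nu rtB^2).
\]
Choose an inverse polynomial $\epsilon_0$ so that the errors of $\wh p_{n'}$, $\wh p_{n''}$ and $\wh v$ are at most $\zeta$.

\emph{Extracting the kernels.} The candidates are the nonzero vectors $P_{-i}v_l$ with $\chi_i\ne0$, normalized. We use the metric $\sqrt{1-\langle u,u'\rangle^2}=\|uu^\top-u'u'^\top\|$ on lines. Since $\wh p_{n''}(u_j)\ge1/(2B)$ and $\|P_{-i}v_l\|\le1$, some candidate $u$ has $\langle u,u_j\rangle^{n''}\ge1/(2\nu rtB^2)$. For this candidate, $\langle u,u_j\rangle^{n'}\ge1-\zeta/B$. So it lies within $\zeta$ of $u_j$, and $\wh p_{n'}(u)\ge b_j-2\zeta\ge3\zeta$.

Conversely, a candidate farther than $\zeta$ from every $u_j$ has $\wh p_{n'}\le2\zeta$. A candidate within $\zeta$ of $u_j$ has $\wh p_{n'}\le b_j+2\zeta$. Keep the candidates with $\wh p_{n'}>2\zeta$. They form exactly $t$ clusters, of diameter at most $2\zeta$ and at mutual distance at least $3\zeta$.

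In cluster $j$, choose the $u$ that maximizes $\wh p_{n'}$. Then $|\wh p_{n'}(u)-b_j|\le2\zeta$, so $\wh p_{n'}(u)\,u$ is within $4B\zeta$ of $w_j^*$ or $-w_j^*$. If also $\zeta\le\varrho/(4B\sqrt{t+1})$, these vectors and $\wh v$ form the required starting point. The local stage is then run on a new sample.
\end{proof}

\end{document}
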